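# The complexity of orthogonal polynomials on the curves $y^m=\phi(x)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bivariate orthogonal polynomials (OPs) for a classical weight on an irreducible curve $y^m=\phi(x)$, $\deg\phi=d$. For $m=1,2$, Fasondini, Olver and Xu showed that a banded matrix connects them to products of powers of $y$ with univariate semiclassical OPs. We prove that this fails on every such curve with $m\ge3$: for any semiclassical families, the OPs of degree at most $N$ have at least $cN^2$ nonzero connection coefficients. The same holds for $m=2$ if the two branches are given unequal mass. For $m\geq3$, Jacobi weights and almost every $\phi>0$ on $[-1,1]$, the bound extends to arbitrary univariate polynomial families. In exact arithmetic, given finitely many moments, we compute the connection matrix proposed by those authors in the optimal $\mathcal O(N^2)$ operations. Bypassing that matrix, we compute the Jacobi matrices in $\mathcal O(Nd^4)$ operations for every fixed $m$.

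## 1. Introduction

Explicit OP bases are known on quadratic curves [12] and on cubic curves [8]. Fasondini, Olver and Xu [9] went on to treat $y^m=\phi(x)$ with $m=1,2$ and $\phi$ of any degree $d$. They expand the OPs in a "$P$-basis" built from univariate OPs, prove that the connection matrix is banded, and reach degree $N$ in $\mathcal O(Nd^4)$ operations. Related bases now support sparse spectral methods inside algebraic curves [15]. For $m>2$, a $P$-basis is proposed in [9, §6], where the authors anticipate a full triangular connection matrix and a computation of cubic cost. No lower bound is proved there, so it remained possible that other univariate weights, or another choice of OPs within each degree, would restore sparsity.

In this paper we determine the optimal dependence on $N$, for irreducible curves and classical weights.

* For $m\ge3$ the connection matrix has at least $cN^2$ nonzero entries, whichever semiclassical families and OP bases are used. For the basis of [9], it has at least $N^2/40-\mathcal O(N)$. Both bounds also hold for $m=2$ if the branches have unequal mass (Theorem 4.1).
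* Let $m\ge3$, let the weight be a Jacobi weight, and let $\phi>0$ on $[-1,1]$. With the inner product and basis of [9], quadratically many entries are exponentially large (Theorem 4.2). For almost every such $\phi$, no graded univariate families at all give a sparse matrix (Theorem 4.3).
* Given finitely many moments, the connection matrix of [9] can be computed in $\mathcal O(N^2)$ exact operations and the Jacobi matrices in $\mathcal O(N)$, for every $m$ (Theorem 5.2).

The first bound rests on the following observation. A long run of zeros in a row of the connection matrix forces the preceding part of the row to represent a solution of a second-order differential equation. Orthogonality then requires more sign changes than Sturm's theorem allows.

The upper bounds use matrix-valued OPs, whose relation to scalar orthogonality is well known [4, 7]. Obtaining recurrence coefficients from a Pearson equation goes back to Laguerre and Freud, see [11], and matrix versions appear in [2, 3]. Here we give a form of the recursion that provably never breaks down on these curves, and combine it with the Lanczos method of [9]. For comparison, a discretised Stieltjes procedure [10] with $\mathcal O(N)$ nodes approximates the Jacobi matrices at quadratic cost. A linear-cost method for univariate weights on several intervals is given in [1].

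## 2. Univariate OPs

Let $p_j(\omega)$ be the orthonormal polynomial of degree $j$ for a weight $\omega$, so that
$$
xp_j(\omega)=\beta_{j-1}(\omega)p_{j-1}(\omega)+\alpha_j(\omega)p_j(\omega)+\beta_j(\omega)p_{j+1}(\omega). \tag{2.1}
$$
We reserve $w$ for a classical weight $(1-x)^\alpha(1+x)^\beta$, $x^\alpha e^{-x}$ or $e^{-x^2}$, with $\alpha,\beta>-1$, on its usual open interval $\mathcal I$. We put $\sigma_0=1-x^2$, $x$ or $1$, respectively.

A weight $\omega$ is *semiclassical* if there are polynomials $\sigma\ne0$ and $\tau$ such that
$$
\int(\sigma q'+\tau q)\,\omega\,dx=0\qquad\text{for all } q\in\mathbb R[x]. \tag{2.2}
$$
Replacing $q$ by $hq$ shows that $\sigma$ can be replaced by any nonzero multiple $h\sigma$, with a new $\tau$. The next fact is classical [13]; we include a proof to fix the degrees.

**Proposition 2.1.** *Suppose (2.2) holds with $\deg\sigma\le s+1$, $\deg\tau\le s$ and $s\ge1$, and let $D=\sigma\,d/dx$. For each $j$ there are polynomials $a_0,a_1,a_2$ of degree less than $4s$, not all zero, such that*
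$$
(a_2D^2+a_1D+a_0)\,p_j(\omega)=0. \tag{2.3}
$$

*Proof.* We have $\deg Dp_i\le i+s$, and $\int (Dp_i)p_l\,\omega\,dx=-\int p_i(Dp_l+\tau p_l)\,\omega\,dx$ vanishes for $l<i-s$. Hence the $12s$ polynomials $x^iD^rp_j$ with $0\le i<4s$ and $0\le r\le2$ lie in the span of the $p_l$ with $|l-j|\le6s-1$. This span has dimension at most $12s-1$. ∎

We need two further facts when $w$ is a Jacobi weight. First, the Jacobi differential equation [14] gives, for $u$ smooth on $[-1,1]$,
$$
\int(1-x^2)(u')^2w\,dx=\sum_{j\ge0}j(j+\alpha+\beta+1)\Big(\int u\,p_j(w)\,w\,dx\Big)^2. \tag{2.4}
$$
Second, if $\omega$ lies between two positive multiples of $w$, then the coefficients in (2.1) are bounded and $\inf_j\beta_j(\omega)>0$. Indeed, $\beta_j$ is the ratio of the minimal norms of monic polynomials of degrees $j+1$ and $j$, and $\beta_j(w)\to1/2$.

## 3. Bivariate OPs on $y^m=\phi$

Throughout, $d=\deg\phi\ge1$, and $\phi>0$ on $\mathcal I$ if $m$ is even. We assume that $y^m-\phi$ is irreducible in $\mathbb R[x,y]$, as it is whenever $\phi$ has a simple complex zero. Every element of $\Pi=\mathbb R[x,y]/\langle y^m-\phi\rangle$ has a unique representation
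$$
f=\sum_{k=0}^{m-1}y^kf_k(x),\qquad f_k\in\mathbb R[x].
$$
We regard $f$ as a function on $\mathcal I$ by taking $y=\sqrt[m]{\phi(x)}$, and $f'$ is the derivative of this function. A nonzero $f$ has finitely many zeros, since its resultant with $y^m-\phi$ is nonzero.

For odd $m$ let $\langle f,g\rangle=\int fg\,w\,dx$ and put $t=1$. For even $m$, fix $t\in[-1,1]$, write $\bar f=f(x,-y)$, and let
$$
\langle f,g\rangle=\frac{1+t}2\int fg\,w\,dx+\frac{1-t}2\int\bar f\bar g\,w\,dx .
$$
Set $t_i=1$ for even $i$ and $t_i=t$ for odd $i$. In both cases,
$$
\langle f,g\rangle=\sum_{k,l}t_{k+l}\int y^{k+l}f_kg_l\,w\,dx. \tag{3.1}
$$
We call the inner product *standard* if $m$ is odd or $t=0$. Up to a constant factor, these are the inner products of [9].

Let $\sigma$ be a nonzero polynomial multiple of $\sigma_0\phi$. Then $\eta=\sigma\phi'/(m\phi)$ and $\tau=(\sigma w)'/w$ are polynomials, and $D=\sigma\,d/dx$ acts on $\Pi$ by
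$$
D(y^kq)=y^k(\sigma q'+k\eta q),\qquad q\in\mathbb R[x]. \tag{3.2}
$$
The function $\sigma wfg$ is locally absolutely continuous and tends to zero at both ends of $\mathcal I$. Integrating its derivative, on each branch, gives
$$
\langle Df,g\rangle+\langle f,(D+\tau)g\rangle=0. \tag{3.3}
$$

### 3.1. Two notions of degree

For real $u$, let $\Pi_u\subset\Pi$ be the image of the polynomials of total degree at most $u$. Let $\mathcal F_u$ consist of those $f$ with $\deg f_k\le u$ for all $k$. Both spaces are $\{0\}$ if $u<0$. Put
$$
\delta=\max\{m,d\},\qquad \rho=\delta/m,\qquad\kappa=m+d-2 .
$$
The space of OPs of degree $n$ is $\mathcal V_n=\Pi_n\ominus\Pi_{n-1}$, of dimension $\min\{n+1,\delta\}$.

**Proposition 3.1.** *We have $\Pi_u\subset\mathcal F_{\rho u}\subset\Pi_{u+\kappa}$.*

*Proof.* The first inclusion follows from $x^iy^{ml+k}=y^kx^i\phi^l$ and $i+dl\le\rho(i+ml)$. If $d\le m$, the second holds because $\rho=1$ and $m-1\le\kappa$. If $d>m$, then $\mathcal F_{\rho u}$ is spanned by the $y^kx^i\phi^l$ with $k<m$, $i<d$ and $i+dl\le\rho u$. Each equals a monomial of degree $k+i+ml\le\kappa+u$. ∎

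Order the monomials $x^jy^k$, $0\le k<m$, by $r=mj+k$, and orthonormalise them. We call the result $Q_0,Q_1,\dots$ the *$Q$-basis*.

**Proposition 3.2.** *The polynomial $Q_{mj+k}$ is orthogonal to $\mathcal V_n$ unless $\rho(n-1-\kappa)<j\le\rho n$. Thus $\mathcal V_n$ lies in the span of at most $2\delta^2$ consecutive $Q_r$.*

*Proof.* The space $\mathcal V_n$ lies in $\mathcal F_{\rho n}$ and is orthogonal to $\mathcal F_{\rho(n-1-\kappa)}\subset\Pi_{n-1}$. This leaves at most $m(\rho(\kappa+1)+1)\le\delta(\kappa+2)\le2\delta^2$ indices. ∎

### 3.2. Connection coefficients

Given semiclassical weights $w_0,\dots,w_{m-1}$, with arbitrary supports, define the *$P$-basis* and its coordinate functionals by
$$
P_{j,k}=y^kp_j(w_k),\qquad \ell_{j,k}(f)=\int f_k\,p_j(w_k)\,w_k\,dx,\qquad j\ge0,\quad0\le k<m .
$$
Choose a multiple $\sigma$ of $\sigma_0\phi$ such that each $w_k$ satisfies (2.2) with a pair $(\sigma,\tau_k)$. Choose $s\ge1$ with $\deg\sigma\le s+1$ and $\deg\tau,\deg\tau_k\le s$. Then also $\deg\eta\le s$.

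The weights proposed in [9, §6] are $w_k=y^{2k}w$, which we call *canonical*. For these we take
$$
\sigma=\sigma_0\phi,\qquad\tau_k=\tau+2k\eta,\qquad s=d+1. \tag{3.4}
$$

Let $\mathbb Y_n$ be a row vector whose entries form any basis of $\mathcal V_n$. The *connection matrix* is $C=(\mathbb C_0\mid\mathbb C_1\mid\cdots)$, where row $(j,k)$ of $\mathbb C_n$ is $\ell_{j,k}(\mathbb Y_n)$. Let $\nu(N)$ be the number of nonzero entries in $\mathbb C_0,\dots,\mathbb C_N$.

If $m=1$, or if $m=2$ and $t=0$, the canonical $P$-basis is the $Q$-basis. Proposition 3.2 then gives the bandedness proved in [9], and $\nu(N)=\mathcal O(N)$.

## 4. Lower bounds for the connection matrices

### 4.1. Runs of zeros

We first show that the two cases just mentioned are the only sparse ones.

**Theorem 4.1.** *Suppose that $m\ge3$, or that $m=2$ and $t\ne0$. Let the $w_k$ be any semiclassical weights and put $K=2\lceil6s/\rho\rceil+2\kappa$. If $P_{j,k}\in\Pi_n$, then row $(j,k)$ is nonzero in at least one of the blocks $\mathbb C_{n+1},\dots,\mathbb C_{n+K}$. Consequently*
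$$
\nu(N)\ge\frac{\delta}{2K}N^2-\mathcal O(N).
$$
*For the canonical weights, $\nu(N)\ge N^2/40-\mathcal O(N)$.*

*Proof.* Write $\ell=\ell_{j,k}$, $p=p_j(w_k)$ and $b=K/2$. Suppose that $\ell$ vanishes on $\mathcal V_{n+1},\dots,\mathcal V_{n+2b}$. Let $f\in\Pi_n$ represent the restriction of $\ell$ to $\Pi_n$. Then $f\ne0$, because $\ell(P_{j,k})=1$, and
$$
\ell(g)=\langle f,g\rangle\qquad\text{for all } g\in\Pi_{n+2b}. \tag{4.1}
$$

*Step 1: $f$ satisfies a differential equation.* Let $E=-D+k\eta-\tau_k$. By (3.2), $(Eg)_k=-\sigma g_k'-\tau_kg_k$, so (2.2) gives
$$
\int(Eg)_k\,q\,w_k\,dx=\int g_k\,(Dq)\,w_k\,dx,\qquad g\in\Pi,\quad q\in\mathbb R[x].
$$
Take the $a_r$ that Proposition 2.1 provides for $p$, and define $Rg=\sum_{r=0}^2E^r(a_rg)$. Then
$$
\ell(Rg)=\int g_k\Big(\sum_ra_rD^rp\Big)w_k\,dx=0\qquad\text{for all } g\in\Pi .
$$
By (3.3), the adjoint of $R$ on $\Pi$ is
$$
R^*=\sum_{r=0}^2a_r(D+\theta)^r,\qquad\theta=\tau+k\eta-\tau_k .
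$$
Both operators map $\mathcal F_u$ into $\mathcal F_{u+6s}$, and hence $\Pi_u$ into $\Pi_{u+b}$ by Proposition 3.1. Thus $RR^*f\in\Pi_{n+2b}$, and (4.1) yields
$$
\|R^*f\|^2=\langle f,RR^*f\rangle=\ell(RR^*f)=0 .
$$

Pick $l$ with $f_l\ne0$, and then $k'\in\{0,\dots,m-1\}$ with $k'\ne k$ and $t_{l+k'}\ne0$. If $t\ne0$, any $k'\ne k$ will do. If $t=0$, then $m\ge4$ and at least two indices have the parity of $l$, so the choice is again possible. Set
$$
\tilde f=\sum_{i=0}^{m-1}t_{i+k'}\,y^if_i\ne0 .
$$
Since $R^*$ preserves each space $y^i\mathbb R[x]$, we also have $R^*\tilde f=0$.

*Step 2: $\tilde f$ has few zeros.* Let $r$ be the largest index with $a_r\ne0$; by (2.3), $r\ge1$. Remove from $\mathcal I$ the zeros of $\sigma a_r$. There are at most $5s$ of them, and they include the zeros of $y$.

On each of the at most $5s+1$ remaining intervals, let $h=\exp\int(\theta/\sigma)\,dx$, so that $D(hg)=h(D+\theta)g$. Then $h\tilde f$ and $p$ are nontrivial solutions of the same nonsingular equation (2.3). If $r=1$, neither vanishes on the interval. If $r=2$, Sturm's separation theorem shows that $\tilde f$ has at most one more zero there than $p$. Counting the removed points as well, $y^{k'}\tilde f$ has at most $j+10s+1$ zeros in $\mathcal I$.

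*Step 3: the contradiction.* By Step 2 there is a nonzero $q\in\mathbb R[x]$ of degree at most $j+10s+1$ with $y^{k'}\tilde fq\ge0$ on $\mathcal I$. Since $P_{j,k}\in\Pi_n\subset\mathcal F_{\rho n}$, we have $j\le\rho n$, and so $y^{k'}q\in\mathcal F_{\rho n+12s}\subset\Pi_{n+2b}$. Using $k'\ne k$, (4.1) and (3.1), we obtain
$$
0=\ell(y^{k'}q)=\langle f,y^{k'}q\rangle=\int y^{k'}\tilde fq\,w\,dx>0 .
$$
This proves the first assertion.

By Proposition 3.1, at least $\delta(n-\kappa)$ of the $P_{j,k}$ lie in $\Pi_n$. Summing over $n=iK$, $0\le i<\lfloor N/K\rfloor$, gives the bound on $\nu(N)$. For the canonical weights, $s/\rho\le\min\{m,d\}+1$, so $K\le16\delta+8\le20\delta$. ∎

### 4.2. The size of the entries

A matrix with many nonzero entries might still be banded to working precision. The next result excludes this: in a sector of $C$, every window of a fixed size contains an exponentially large entry.

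**Theorem 4.2.** *Let $m\ge3$, let $w$ be a Jacobi weight and let $\phi>0$ on $[-1,1]$. Use the standard inner product, the canonical weights and orthonormal $\mathbb Y_n$. There are $c,\varepsilon>0$ such that, for all large $n$, all $0\le j\le\varepsilon n$ and all $k$, some entry in*
$$
\text{the rows }(i,k),\ |i-j|\le2d+1,\quad\text{of the blocks }\mathbb C_{n+1},\dots,\mathbb C_{n+2d+\kappa}
$$
*has modulus at least $e^{cn}$. Hence, for some $c'>0$ and all large $N$, at least $c'N^2$ entries of $\mathbb C_0,\dots,\mathbb C_N$ have modulus at least $e^{cN/2}$.*

*Proof.* Constants implied by $\lesssim$ depend only on $m,\phi,w$. Fix $k$, write $\ell_i=\ell_{i,k}$, and let $\psi_i\in\Pi_n$ represent $\ell_i$ on $\Pi_n$. Choose $k'\ne k$ in $\{0,\dots,m-1\}$, of the same parity as $k$ if $m$ is even. For even $m$, reflection in $y$ is an isometry, so $\psi_i$ has the parity of $k$ in $y$, and we work only with polynomials of that parity. In all cases, therefore, $\langle f,g\rangle=\int fg\,w\,dx$ below.

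Let $\mu$ be the largest Euclidean norm of a row of the stated window, and let $S=\max\{\|\psi_j\|,\|\psi_{j+1}\|\}$. Then
$$
|\ell_i(g)-\langle\psi_i,g\rangle|\le\mu\|g\|,\qquad g\in\Pi_{n+2d+\kappa},\quad|i-j|\le2d+1. \tag{4.2}
$$
Put $M=\lfloor\rho(n-\kappa)\rfloor\ge n-\kappa$, so that $\mathcal F_M\subset\Pi_n$.

*Step 1: $S$ is large.* The function $y^{k-k'}p_j(w_k)$ is analytic on a fixed Bernstein ellipse, with parameter $\varrho>1$. By (2.1) it is bounded there by $A^{j+1}$, for a constant $A$. It therefore has a polynomial approximation $q$ of degree at most $M$ with error $\lesssim A^{j+1}\varrho^{-M}$ on $[-1,1]$. For $g=P_{j,k}-y^{k'}q\in\Pi_n$ we have $1=\ell_j(g)\le S\|g\|$. With $c=\frac14\log\varrho$, small $\varepsilon$ and large $n$, this gives $S\ge e^{2cn}$.

*Step 2: neighbouring rows.* For $g\in\Pi_n$, (2.1) gives
$$
\ell_i(xg)=\beta_{i-1}(w_k)\ell_{i-1}(g)+\alpha_i(w_k)\ell_i(g)+\beta_i(w_k)\ell_{i+1}(g).
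$$
By (4.2), the left side has modulus at most $(\|\psi_i\|+\mu)\|g\|$. Since the $\beta_i(w_k)$ are bounded below, $\|\psi_{i\pm1}\|\lesssim\|\psi_i\|+\|\psi_{i\mp1}\|+\mu$, where $\psi_{-1}=0$. Hence
$$
\|\psi_i\|\lesssim S+\mu,\qquad|i-j|\le2d+1. \tag{4.3}
$$

*Step 3: a second-order operator.* Let $\mathcal Lg=-(D+\tau)(\phi g')$. This operator preserves each $y^l\mathbb R[x]$ and maps $\mathcal F_u$ into $\mathcal F_{u+2d}$, hence $\Pi_n$ into $\Pi_{n+2d+\kappa}$. By (3.3),
$$
\langle\mathcal Lf,g\rangle=\int(1-x^2)\phi^2f'g'\,w\,dx. \tag{4.4}
$$
We claim that, uniformly for $g\in\Pi_n$,
$$
\|\mathcal Lg\|\le e^{o(n)}\|g\|. \tag{4.5}
$$
Let $X$ be the compact Riemann surface of $\sqrt[m]{\phi}$, and let $\Gamma\subset X$ be the arc over $[-1,1]$ on the positive branch. The poles of $g$ lie over $x=\infty$ and have order $\mathcal O(n)$. Let $G$ be the sum of the Green functions of $X\setminus\Gamma$ with poles at these points. The maximum principle gives $|g|\le e^{\mathcal O(n)G}\|g\|_\infty$, where $\|\cdot\|_\infty$ is the maximum on $\Gamma$.

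Now $G$ tends to zero at $\Gamma$, and $x$ is a coordinate near $\Gamma$. Cauchy's estimates therefore give $\|g'\|_\infty+\|g''\|_\infty\le e^{o(n)}\|g\|_\infty$. In particular $|g|\ge\|g\|_\infty/2$ on an interval of length $e^{-o(n)}$, so $\|g\|_\infty\le e^{o(n)}\|g\|$. This proves (4.5).

*Step 4: two estimates for $\mathcal L$.* Choose $i\in\{j,j+1\}$ with $\|\psi_i\|=S$, and let $u=y^{k'}\psi_i$. For $\deg q\le M$ we have $\int uq\,w\,dx=\ell_i(y^{k'}q)=0$. By (2.4),
$$
\int(1-x^2)(u')^2w\,dx\ge M^2\int u^2w\,dx .
$$
As $y$ is smooth and positive on $[-1,1]$, (4.4) gives $M^2S^2\lesssim\langle\mathcal L\psi_i,\psi_i\rangle+S^2$. For large $n$ it follows that $n^2S^2\lesssim\langle\mathcal L\psi_i,\psi_i\rangle$.

On the other hand, the $P_{r,k}$, $r\ge0$, form an orthonormal basis of $y^k\mathbb R[x]$, in which $\mathcal L$ is symmetric with bandwidths $(2d,2d)$. Therefore
$$
\ell_i(\mathcal L\psi_i)=\sum_{|r-i|\le2d}\langle\mathcal LP_{r,k},P_{i,k}\rangle\,\ell_r(\psi_i).
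$$
By (4.4), (2.4) and the Cauchy–Schwarz inequality, each inner product in this sum has modulus $\lesssim(j+1)^2$. Also $|\ell_r(\psi_i)|\le\|\psi_r\|S$. Together with (4.2), (4.3) and (4.5), this gives
$$
n^2S^2\lesssim(j+1)^2(S+\mu)S+e^{o(n)}\mu S .
$$
For small $\varepsilon$, the term $(j+1)^2S^2$ can be absorbed on the left. Hence $\mu\ge e^{-o(n)}S\ge e^{2cn-o(n)}$. The window has boundedly many columns, which proves the first assertion. The second follows by taking disjoint windows with $N/2\le n\le N-2d-\kappa$. ∎

### 4.3. Arbitrary univariate families

We now replace $p_j(w_k)$ by arbitrary polynomials $q_{j,k}$ of exact degree $j$. They need not be orthogonal and may be tailored to the curve.

We use a theorem of Cryer [5]. If every minor of a square matrix is positive, then the unit lower triangular factor $L$ in its $LU$ factorisation satisfies
$$
\det(L_{z_a,s_b})_{a,b=1}^p>0\quad\text{whenever } z_1<\dots<z_p,\ \ s_1<\dots<s_p,\ \ s_a\le z_a\ \text{for all }a. \tag{4.6}
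$$

**Theorem 4.3.** *Fix $m\ge3$, $d\ge1$ and a Jacobi weight, and use the standard inner product. For Lebesgue almost every $\phi$ of degree $d$ that is positive on $[-1,1]$, the following holds. For every basis $\{y^kq_{j,k}\}$ and all bases $\mathbb Y_n$, the connection matrix satisfies $\nu(N)\ge N^2/16-\mathcal O(N)$.*

*Proof.* Let $e_{mj+k}=(x+2)^jy^k$. If $m$ is even, the even and odd indices decouple and we treat each class separately. Let $L$ be the unit lower triangular factor of the Gram matrix of the $e_r$. Then $e_r=\sum_{i\le r}L_{r,i}\hat Q_i$, where $\hat Q_i$ is a nonzero multiple of $Q_i$.

For $\phi=x+2$ we have $e_r=(x+2)^{r/m}$. By Andréief's identity, each minor of the Gram matrix is then an integral of a product of two generalised Vandermonde determinants of the same sign. It is therefore positive, and (4.6) holds.

The Gram entries are real analytic in $\phi$ on the convex open set of polynomials of degree at most $d$ that are positive on $[-1,1]$. After multiplication by suitable leading principal Gram minors, each determinant in (4.6) is an analytic function on this set that is nonzero at $x+2$. There are countably many such determinants. So for almost every $\phi$ they are all nonzero and $\phi$ has $d$ simple zeros. Fix such a $\phi$.

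Let $\ell$ be the coordinate functional of $y^kq_{j,k}$, and let $s_1<s_2<\cdots$ be the indices $i$ with $\ell(Q_i)\ne0$. Then $s_1=mj+k$. Let $z_1<z_2<\cdots$ be the indices $mi+k'$ with $i>j$ and $k'\ne k$, where $k'$ has the parity of $k$ if $m$ is even. Then $\ell(e_{z_a})=0$ for all $a$, and $s_1<z_1$.

We claim that $s_{p+1}$ exists and is at most $z_p$, for every $p\geq1$. By induction we may assume that $s_a<z_a$ for $a\le p$. If the claim failed for $p$, we would have
$$
0=\ell(e_{z_a})=\sum_{b=1}^pL_{z_a,s_b}\,\ell(\hat Q_{s_b}),\qquad a=1,\dots,p .
$$
This system is nonsingular and the $\ell(\hat Q_{s_b})$ are nonzero, a contradiction.

Let $M=\lfloor\rho(N-\kappa)\rfloor$. There are at least $m/4$ admissible values of $k'$. By the claim, $\ell$ is thus nonzero on at least $m(M-j)/4$ of the $Q_i$ in $\mathcal F_M\subset\Pi_N$. Each of these has a nonzero component in some $\mathcal V_n$, $n\le N$, on which $\ell$ is not identically zero. By Proposition 3.2, one value of $n$ accounts for at most $2\delta^2$ of them.

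Row $(j,k)$ therefore has at least $m(M-j)/(8\delta^2)$ nonzero entries. Summing over $j\le M$ and $k<m$ gives $\nu(N)\ge m^2M^2/(16\delta^2)=N^2/16-\mathcal O(N)$. ∎

## 5. Computing the OPs for every $m$

The connection to the $Q$-basis is always banded, by Proposition 3.2. The Lanczos method of [9] therefore applies for every $m$ once the multiplication matrices of that basis are known. We compute them without passing through any $P$-basis. In this section $m\ge1$ and $t$ are as in section 3, $\sigma=\sigma_0\phi$ and $s=d+1$.

### 5.1. Recursive formulae for the $Q$-basis

Let $\mathbb M_0=(1\ \ y\ \cdots\ y^{m-1})$, and let $\mathbb M_j$ be $x^j\mathbb M_0$ minus its orthogonal projection onto $\mathcal F_{j-1}$. The inner product of two row vectors denotes the matrix of inner products of their entries. Define the symmetric matrices
$$
\Theta_{2j}=\langle\mathbb M_j,\mathbb M_j\rangle,\qquad\Theta_{2j+1}=\langle\mathbb M_j,x\mathbb M_j\rangle,\qquad G_i=\langle\mathbb M_0,x^i\mathbb M_0\rangle .
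$$
The $\Theta_{2j}$ are positive definite, and orthogonality gives
$$
x\mathbb M_j=\mathbb M_{j+1}+\mathbb M_jA_j+\mathbb M_{j-1}B_j,\qquad A_j=\Theta_{2j}^{-1}\Theta_{2j+1},\quad B_j=\Theta_{2j-2}^{-1}\Theta_{2j}, \tag{5.1}
$$
where the last term is absent for $j=0$.

Suppose that $\Theta_0,\dots,\Theta_{r-1}$ are known. To find $\Theta_r$ we guess its value and read off the error from the failure of (3.3). Put $\tilde\Theta_i=\Theta_i$ for $i<r$ and $\tilde\Theta_i=I$ for $i\ge r$. With these data, (5.1) defines a *trial basis* $\tilde{\mathbb M}_j$ of $\Pi$, and $\tilde{\mathbb M}_j=\mathbb M_j$ for $j\le\lfloor r/2\rfloor$.

Define a trial inner product by making distinct blocks orthogonal and setting $\langle\tilde{\mathbb M}_j,\tilde{\mathbb M}_j\rangle_\sim=\tilde\Theta_{2j}$. By (5.1), multiplication by $x$ is symmetric for this inner product.

**Proposition 5.1.** *Let $r\ge s$, $a=\lfloor(r-s)/2\rfloor$, $b=\lceil(r-s)/2\rceil$ and*
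$$
\Delta=\langle D\mathbb M_a,\mathbb M_b\rangle_\sim+\langle\mathbb M_a,(D+\tau)\mathbb M_b\rangle_\sim .
$$
*Then $(I-\Theta_r)_{k,l}=\Delta_{k,l}/\chi_{k,l}$ for $0\le k,l<m$. Here, with $c_d$ the leading coefficient of $\phi$,*
$$
\chi_{k,l}=-c_d\cdot\begin{cases}r+1+\alpha+\beta+(k+l)d/m&\text{(Jacobi)},\\1&\text{(Laguerre)},\\2&\text{(Hermite)},\end{cases}
$$
*which is never zero.*

*Proof.* For $i\le r$ and $j=\lfloor i/2\rfloor$, the matrix $\Theta_i=\langle\mathbb M_j,x^{i-2j}\mathbb M_j\rangle$ equals $G_i$ plus a linear expression in $G_0,\dots,G_{i-1}$ that is determined by $\mathbb M_j$. The same expression relates $\tilde\Theta_i$ to the trial moments $\tilde G_i$. By induction, $\tilde G_i=G_i$ for $i<r$, and $\tilde G_r-G_r=I-\Theta_r$.

Now expand $\Delta$ in trial moments. Only orders up to $a+b+s=r$ occur, and by (3.3) the same expansion in the true moments is zero. By (3.2), the moment of order $r$ enters $\Delta_{k,l}$ only through $(\tilde G_r)_{k,l}$, with coefficient
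$$
(a+b)\,[x^{s+1}]\sigma+(k+l)\,[x^s]\eta+[x^s]\tau=\chi_{k,l},
$$
where $[x^i]$ extracts a coefficient. Hence $\Delta_{k,l}=\chi_{k,l}(\tilde G_r-G_r)_{k,l}$. In the Jacobi case $\chi_{k,l}\neq0$ because $r\ge2$ and $\alpha+\beta>-2$. ∎

### 5.2. Computational complexity

We count exact arithmetic operations, square roots and tests for zero. The input consists of $\phi$, $t$, the parameters of $w$, and the integrals
$$
\int x^iy^l\,w\,dx,\qquad0\le i\le d,\quad0\le l\le2m-2, \tag{5.2}
$$
whose number does not depend on $N$. The Jacobi matrices are the block-tridiagonal matrices of multiplication by $x$ and $y$ in an orthonormal OP basis [6].

**Theorem 5.2.** *Let $N\ge\delta$. From this input, the $Q$-coefficients of orthonormal bases $\mathbb Y_0,\dots,\mathbb Y_N$ and the corresponding blocks of the Jacobi matrices can be computed in $\mathcal O(Nmd\delta^3)$ operations. For fixed $m$ this is $\mathcal O(Nd^4)$. For fixed $m,d$ and the canonical weights, $\mathbb C_0,\dots,\mathbb C_N$ can be computed in $\mathcal O(N^2)$ operations.*

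*Proof.* A *block operation* is an operation on $m\times m$ matrices and costs $\mathcal O(m^3)$. By Proposition 3.1, only $\mathcal O(\rho N)$ of the $\Theta_r$ are needed. The integrals (5.2) give $G_0,\dots,G_d$, and Gaussian elimination then gives $\Theta_0,\dots,\Theta_d$ in $\mathcal O(m^3d^3)$ operations.

We show that each further $\Theta_r$ costs $\mathcal O(s^2)$ block operations. Let $n=\lfloor r/2\rfloor$. For $i\le n-s$, the entries of $D\mathbb M_i$ lie in $\mathcal F_n$, so they have the same expansion in the true and trial bases. By (3.3), only $\mathbb M_{i-s},\dots,\mathbb M_{i+s}$ occur in it. We store these expansions as they become available. Applying $D$ to (5.1) gives
$$
D\mathbb M_{i+1}=\sigma\mathbb M_i+xD\mathbb M_i-(D\mathbb M_i)A_i-(D\mathbb M_{i-1})B_i. \tag{5.3}
$$
Start from the last two stored expansions, or initially from $D\mathbb M_0=\eta\,\mathbb M_0\operatorname{diag}(0,\dots,m-1)$. Then $\mathcal O(s)$ applications of (5.3) give the trial expansions of the remaining $D\mathbb M_i$ with $i\le n$, including the next one to be stored. Each expansion has $\mathcal O(s)$ blocks, and $x$ acts block-tridiagonally, so each application costs $\mathcal O(s)$ block operations.

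The first two required terms $\sigma\mathbb M_i$, as well as $\tau\mathbb M_b$ and $\eta\mathbb M_0$, cost $\mathcal O(s^2)$ block operations by Horner's rule. Each later $\sigma\mathbb M_i$ costs $\mathcal O(s)$, by (5.1) multiplied by $\sigma$. Since $a,b\le n$, Proposition 5.1 now gives $\Theta_r$. The total cost of all the $\Theta_r$ is $\mathcal O(\rho Nd^2m^3)=\mathcal O(N\delta m^2d^2)$.

Multiplication by $y$ is symmetric and maps $\mathcal F_j$ into $\mathcal F_{j+d}$, so it has block-bandwidths $(d,d)$. We expand $y\mathbb M_0=(y\ \cdots\ y^{m-1}\ \ \phi)$ by Horner's rule. Each later $y\mathbb M_j$ follows from (5.1) multiplied by $y$, in $\mathcal O(d)$ block operations. Normalising by the Cholesky factors of the $\Theta_{2j}$ gives the matrices of $x$ and $y$ in the $Q$-basis, with scalar bandwidths $\mathcal O(md)$.

Next we run the Lanczos algorithm as in [9]. We obtain $\mathbb Y_{n+1}$ by orthonormalising the entries of $x\mathbb Y_n$ and $y\mathbb Y_n$ against $\mathbb Y_{n-1}$, $\mathbb Y_n$ and each other, discarding zero vectors. The inner products that arise are the entries of the Jacobi matrices. By Proposition 3.2, this involves $\mathcal O(\delta)$ vectors with $\mathcal O(\delta^2)$ coefficients each. One degree therefore costs $\mathcal O(md\delta^3+\delta^4)$. Since $\delta\le md\le\delta^2$, the first assertion follows.

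Finally, fix $m$ and $d$. The first $d+1$ moments of the canonical weight $w_k$ are in (5.2). The moment of order $r\geq s$ follows from (2.2) with $q=x^{r-s}$, in which its coefficient is $\chi_{k,k}\ne0$. Chebyshev's algorithm [10] then gives the required coefficients of (2.1) in $\mathcal O(N^2)$ operations. With these, (5.1) yields each $\mathbb M_j$ in the $P$-basis in $\mathcal O(j)$ operations. Each OP is a known combination of the entries of boundedly many $\mathbb M_j$, so the total is $\mathcal O(N^2)$. ∎

## 6. Conclusion

For classical weights on irreducible curves $y^m=\phi$, and given the moments (5.2), writing down the canonical connection matrix to degree $N$ takes $\Theta(N)$ operations in the cases treated in [9]. It takes $\Theta(N^2)$ operations for every other inner product (3.1). The Jacobi matrices take $\Theta(N)$ operations in all cases.

The lower bounds count entries of connection matrices to bases of the form $y^kq(x)$. They do not exclude applying such a matrix quickly in factored form. The upper bounds are operation counts in exact arithmetic. Recursions of Laguerre–Freud type can amplify rounding errors, and we make no claim about stability. We leave open whether a stable method of linear cost exists for $m\ge3$, and whether a quadratic bound for arbitrary families holds for every $\phi$.
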